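# How Wide Must a Kernel Be? A Sharp Threshold for the Implicit Bias of Linear Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear group convolutional networks (G-CNNs) of depth $L$ are biased towards predictors of small $2/L$-Schatten norm in Fourier space, provided that their kernels cover the whole group. We determine how far this full-width assumption can be relaxed. For every finite group $G$ and a bounded number of training examples, the least kernel width at which margin maximization approximates the Schatten problem is, up to constants, $(\sum_\rho d_\rho^L)^{1/(L-1)}$, where $d_\rho$ runs over the dimensions of the irreducible representations. Narrower kernels fail on a single example, wherever their taps are placed. A random support of this size succeeds on all datasets simultaneously. Thus two layers need essentially full width, while three layers need between $|G|^{1/2}$ and $|G|^{3/4}$ taps, depending on the group. For an arbitrary number of examples, we determine the critical width up to a factor $\log^3|G|$.

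## 1 Introduction

An overparameterized network can fit its data in many ways, and its architecture influences which fit is found. For homogeneous classifiers, this influence is described by a margin maximization problem in parameter space (Lyu and Li, 2020). Gunasekar et al. (2018) identified the corresponding problem in predictor space for linear CNNs. Lawrence et al. (2022) did so for every finite group: under convergence assumptions, gradient descent reaches a stationary point of Fourier Schatten norm minimization subject to margin constraints.

These results assume that each kernel has a free parameter, or *tap*, at every group element. Lawrence et al. leave smaller supports as an open direction. An exact closed form for the regularizer is unlikely even with two taps (Jagadeesan et al., 2022). One can still ask how many taps are needed for the Schatten description to remain accurate.

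**Our Contributions:** We answer this question for the max-margin problem, with a lower bound for all supports and a matching construction. The answer depends on the representation theory of the group, and not only on its order.

**New Technical Ingredients:** We split the predictor of a narrow network into a low-rank head and a diffuse tail. The cost of the head is proportional to its Schatten norm. The tail can have a huge Schatten norm, but its outputs on a small dataset can be reproduced cheaply. To bound the tail without logarithmic loss, we replace the Plancherel weights $d_\rho^2$ by the weights $d_\rho^L$.

**Theorem 1 (main result; informal).** *Fix the depth $L\ge2$, the number of examples and an accuracy $\varepsilon>0$. The least width at which a linear G-CNN has the margins of the full-width network on all datasets, up to a common scale and a factor $1+\varepsilon$, is*
$$\Theta\bigg(\Big(\sum_{\rho\in\widehat G}d_\rho^{\,L}\Big)^{1/(L-1)}\bigg).$$
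*Above this threshold, suitable supports make every max-margin predictor close to a near-minimizer of the Schatten norm. Well below it, no supports do. The constants do not depend on $G$.*

Section 2 reviews related work, and Sections 3 and 4 give notation and background. Section 5 states the results, Section 6 evaluates them on specific groups, and Section 7 discusses limitations. Complete proofs are in Appendix A.

## 2 Related Work

Full-width linear networks were analyzed by Gunasekar et al. (2018), Yun et al. (2021) and Lawrence et al. (2022). The closest work on smaller kernels is that of Jagadeesan et al. (2022), who express the regularizer of a two-layer cyclic network with contiguous kernels as a semidefinite program. Dai et al. (2021) compute representation costs of certain sparse linear CNNs. To our knowledge, the width needed to retain the full-width bias at depth $L\ge3$ was not known even for cyclic groups.

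Our construction uses two kinds of results on random subsets. The first is restricted isometry, known for Fourier matrices (Haviv and Regev, 2017) and for low-rank matrices (Liu, 2011). The second is the $\Lambda(q)$ theorem of Bourgain (1989), extended to smooth norms by Talagrand (1995). For abelian groups, our threshold is Bourgain's cardinality $|G|^{2/q}$ at $q=2(L-1)$.

We claim no novelty for the sampling estimate, Lemma A.2, and prove it only to have the form we need. Its proof uses the level sets of Haviv and Regev, and a greedy approximation with one potential across all scales, as in Burstein et al. (2026). The kernel decomposition in Lemma A.3(b) follows Talagrand. Our rank reductions adapt arguments of Barvinok (1995) and Pataki (1998), together with Maurey's empirical method.

## 3 Notation

Throughout, $G$ has order $N\ge2$, and $\widehat G$ is a complete set of unitary irreducible representations (irreps), of dimensions $d_\rho\le d_{\max}$. We put
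$$p=2/L,\qquad \zeta=\sum_{\rho}d_\rho^L,\qquad Z=\zeta/N^{L-1}.$$
Labels are absorbed into the examples, so a dataset $X$ is a list of vectors $x_i\in\mathbb R^G$. A predictor $\beta$ is *feasible* if $\langle x_i,\beta\rangle\ge1$ for all $i$. All datasets are assumed to admit a feasible predictor. We write $\beta\equiv\gamma$ if $\beta$ and $\gamma$ have the same outputs on $X$. Constants $c,C$ may depend on $L$ and on the parameters $\varepsilon,\eta$, but not on $G$ or the sample size.

## 4 Background on Group Algebras and G-CNNs

We regard functions on $G$ as elements of the algebra $\mathcal A=\mathbb R[G]$, with convolution as product and $a^*(g)=a(g^{-1})$. The Fourier transform
$$\hat a=\bigoplus_\rho\hat a(\rho)^{\oplus d_\rho},\qquad \hat a(\rho)=\sum_g a(g)\rho(g),$$
preserves products and adjoints. Rank and singular values of $a$ refer to the $N\times N$ matrix $\hat a$. Let $\tau(a)=N^{-1}\operatorname{tr}\hat a$, and let $\|a\|_r=\tau(|a|^r)^{1/r}$ be the normalized Schatten norm. Then $\langle a,b\rangle=\tau(a^*b)$, so $\|\cdot\|_2$ is the Euclidean norm. We use Hölder's inequality for Schatten norms, and the inequality $\|a+b\|_p^p\le\|a\|_p^p+\|b\|_p^p$ for $p\le1$ (McCarthy, 1967).

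The algebra $\mathcal A$ is a direct sum of *blocks*, one for each set $\{\rho,\bar\rho\}$. Each block is an algebra of $m\times m$ real, complex or quaternionic matrices, with $m\le d_\rho$ (Serre, 1977, §13.2). Polar and spectral decompositions therefore exist within $\mathcal A$. A minimal projection $e$ has $\sum_\rho\operatorname{rank}\hat e(\rho)\le2$.

Let $D$ be the central element with $\hat D(\rho)=(d_\rho/N)I$, so that $\tau(D^{L-2})=Z$. We compare predictors in the norm $\|\beta\|_\star=\|D^{L/2-1}\beta\|_1$. If $c_{\rho j}=(d_\rho/N)^{L/2}\sigma_j(\hat\beta(\rho))$, then
$$\|\beta\|_\star=\sum_{\rho,j}c_{\rho j}\ \le\ \Big(\sum_{\rho,j}c_{\rho j}^p\Big)^{1/p}=\|\beta\|_p. \tag{1}$$
For abelian groups, $\|\cdot\|_\star$ is a multiple of the Fourier $\ell_1$ norm.

A linear G-CNN consists of $L-1$ group cross-correlations followed by a fully connected layer. Its predictor is $\beta=w_L\cdots w_1$ (Lawrence et al., 2022). An *architecture* $\mathcal S$ restricts each $w_\ell$ with $\ell<L$ to a nonempty support $S_\ell\subseteq G$. Its *width* $K$ is the geometric mean of the sizes $|S_\ell|$. The cost of a predictor is
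$$R_{\mathcal S}(\beta)=\min\Big\{\prod_{\ell=1}^L\|w_\ell\|_2:\ \beta=w_L\cdots w_1,\ \operatorname{supp}w_\ell\subseteq S_\ell\text{ for }\ell<L\Big\}.$$
The least squared parameter norm representing $\beta$ is $L\,R_{\mathcal S}(\beta)^{2/L}$. At full width, $R_{\mathcal S}(\beta)=\|\beta\|_p$.

## 5 Main Results

Let $\mathrm{OPT}(X)$ and $\mathrm{OPT}_{\mathcal S}(X)$ be the minima of $\|\beta\|_p$ and $R_{\mathcal S}(\beta)$ over feasible $\beta$. They are the reciprocals of the maximum normalized margins of the full-width network and of $\mathcal S$. Multiplying a regularizer by a constant does not change its minimizers, which suggests the following definition.

**Definition 5.1.** Let $\operatorname{ratio}(X)=\mathrm{OPT}(X)/\mathrm{OPT}_{\mathcal S}(X)$. The *distortion* $\Delta_n(\mathcal S)$ is the supremum of $\operatorname{ratio}(X)/\operatorname{ratio}(X')$ over datasets of at most $n$ examples. The *critical width* $K^*_n$ is the least width of an architecture with $\Delta_n\le1+\varepsilon$.

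Give the block $\{\rho,\bar\rho\}$ the weight $|\{\rho,\bar\rho\}|\,d_\rho^L$. List the weights as $z_1\ge z_2\ge\cdots$, padded with zeros. For a projection $E\in\mathcal A$, let $V_E$ be the space of self-adjoint elements of $E\mathcal AE$. Define
$$\Lambda_n=(n^{L-2}\zeta)^{\frac1{L-1}},\qquad \Phi_n=\sum_{j\le n}z_j^{\frac1{L-1}}+\Big(n^{L-2}\sum_{j>n}z_j\Big)^{\frac1{L-1}},$$
$$k_n=\max\{\operatorname{rank}E:\dim V_E\le n\}.$$
If $\hat E(\rho)$ has rank $r_\rho$, then $\operatorname{rank}E=\sum d_\rho r_\rho$, and $\dim V_E$ is of order $\sum r_\rho^2$.

### 5.1 Lower Bound

**Theorem 5.2.** *Let $L\ge2$. Every architecture of width $K$ satisfies*
$$\Delta_1\ge\Big(\frac{\zeta}{K^{L-1}}\Big)^{1/2},\qquad \Delta_n\ge\Big(\frac{\max\{\Phi_n/2,\ k_n\}}{K}\Big)^{(L-1)/2}.$$
*If $n\le\zeta/d_{\max}^L$, then also $\Delta_n\ge(\Lambda_n/8K)^{(L-1)/2}$.*

The proof compares two datasets. On a constant example, a network with few taps has small margin. On an example spread over all irreps, even one tap per layer achieves the Euclidean margin. Adding the two examples makes the network select the wrong predictor.

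**Proposition 5.3.** *Let $\Delta=(\zeta/K^{L-1})^{1/2}$. There is a one-example dataset $X$ on which every max-margin predictor $\beta$ of every architecture of width $K$, scaled to have output $1$, satisfies*
$$\|\beta\|_p\ge\|\beta\|_\star\ge\tfrac{\Delta}{4}\,\mathrm{OPT}(X).$$
*The same bound holds at every positive time of gradient flow on the exponential loss, started with $w_L=0$ and a single unit tap in each other layer.*

In particular, every $\beta'$ with $\|\beta-\beta'\|_\star\le\frac12\|\beta\|_\star$ has Schatten norm at least $\Delta/8$ times the optimum.

### 5.2 Construction

Let $S$ contain each element of $G$ independently with probability $\delta$, and let $\mathcal S$ use $S$ in every convolutional layer.

**Theorem 5.4.** *Fix $L\ge3$ and $\varepsilon,\eta\in(0,1)$. Suppose that $N\ge C$ and*
$$\delta N\ge C\max\{\Lambda_n,\ n\,d_{\max}N^{4\eta}\}.$$
*With probability at least $1-2/N$, we have $|S|\le2\delta N$, and the following hold for every dataset $X$ of at most $n$ examples.*

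1. $(1-\varepsilon)\,\mathrm{OPT}(X)\le\delta^{(L-1)/2}\,\mathrm{OPT}_{\mathcal S}(X)\le(1+\varepsilon)\,\mathrm{OPT}(X)$.
2. *If $\beta$ is feasible and $R_{\mathcal S}(\beta)\le\lambda\,\mathrm{OPT}_{\mathcal S}(X)$, then some $\beta'\equiv\beta$ satisfies*
$$\|\beta'\|_p\le(1+\varepsilon)\lambda\,\mathrm{OPT}(X),\qquad \|\beta-\beta'\|_\star\le\varepsilon\lambda\|\beta\|_\star.$$

The proof has three steps.

1. Restricted isometry gives $\delta^{(L-1)/2}R_{\mathcal S}\approx\|\cdot\|_p$ on low-rank predictors, and some Schatten minimizer has low rank.
2. Every kernel on $S$ is a low-rank element plus an element with a controlled $2(L-1)$-th moment under the weights $d_\rho^L$. Hence the predictor's tail is small in $\|\cdot\|_\star$.
3. On $n$ examples, the tail can be replaced by an element of negligible Schatten norm.

A finer replacement of the tail covers all sample sizes.

**Theorem 5.5.** *The bound on $|S|$ and conclusion 1 of Theorem 5.4 also hold, with the same probability, if $L\ge3$, $N\ge C$ and $\delta N\ge C(\Phi_n+k_n)\log^3N$.*

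### 5.3 The Critical Width

**Corollary 5.6.** *Fix $L\ge2$ and $\varepsilon,\eta\in(0,1)$. For every finite group:*

1. *For fixed $n$, $K_n^*=\Theta(\zeta^{1/(L-1)})$, with constants that may depend on $n$.*
2. *For $n\le\min\{\zeta/d_{\max}^L,\,N^{1-\eta}\}$, we have $c\Lambda_n\le K_n^*\le C\Lambda_n$.*
3. *For all $n$, we have $c(\Phi_n+k_n)\le K_n^*\le C(\Phi_n+k_n)\log^3N$.*

## 6 Examples

For a fixed number of examples, the critical width has the following order.

| Group | $\zeta$ | Depth $L$ | $L=3$ |
|---|---|---|---|
| Abelian or dihedral | $\Theta(N)$ | $N^{1/(L-1)}$ | $N^{1/2}$ |
| $\mathrm{SL}_2(\mathbb F_Q)$ | $\Theta(Q^{L+1})$ | $N^{(L+1)/(3L-3)}$ | $N^{2/3}$ |
| Affine group of $\mathbb F_Q$ | $\Theta(Q^{L})$ | $N^{L/(2L-2)}$ | $N^{3/4}$ |

The first and last rows are extremal, since $N\le\zeta\le N^{L/2}$. At depth two, every group needs width at least $N/(1+\varepsilon)^2$.

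The dependence on the sample size also varies. Abelian groups have $K_n^*=\Theta((n^{L-2}N)^{1/(L-1)})$ for $n\le N^{1-\eta}$. For the affine group and $n\le N$, the critical width is $Q^{L/(L-1)}+Q\sqrt n$ up to logarithms.

**Remark 6.1 (Contiguous kernels).** The placement of taps matters. If $F=S_{L-1}\cdots S_1$ is the receptive field, then $\Delta_1\ge\sqrt{N/|F|}$ (Appendix A.1). Intervals in a cyclic group therefore need $\Omega(N/L)$ taps per layer on average, while scattered supports need only $O(N^{1/(L-1)})$.

## 7 Discussion

From depth three onwards, the Schatten description of margin maximization holds with far fewer than $|G|$ taps, and the $L$-th power sum of the irrep dimensions determines how few. Several questions remain.

- **Optimization:** Theorem 5.4 concerns exact and approximate margin maximizers. It does not say which stationary point gradient descent selects.
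- **Logarithms:** A factor $\log^3N$ separates our bounds outside the ranges of Corollary 5.6(1) and (2).
- **Supports and data:** Our supports are random and our lower bounds are worst-case. Explicit optimal supports, and thresholds for particular data distributions, are not addressed.

## Appendix A: Proofs

### A.1 Lower Bound

Put $\kappa=(K/N)^{(L-1)/2}$, and let $x_0$ be the constant function $N^{-L/2}$. By (1), $\mathrm{OPT}(x_0)=1$. The sum of the entries is multiplicative under convolution, so Cauchy–Schwarz in each layer gives
$$\langle x_0,\beta\rangle\le\kappa R_{\mathcal S}(\beta). \tag{2}$$
Hence $\operatorname{ratio}(x_0)\le\kappa$. Using one unit tap in each convolutional layer gives
$$R_{\mathcal S}(\beta)\le\|\beta\|_2. \tag{3}$$

**Proof of Theorem 5.2.** Suppose that a dataset of at most $n$ examples has $\mathrm{OPT}\ge T^{L/2}$ and a feasible predictor of Euclidean norm $T^{1/2}$. Then (2) and (3) give $\Delta_n\ge(NT/K)^{(L-1)/2}$. We construct two such datasets.

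*Examples spread over blocks.* For $i\le n$, let $P_i$ be the central projection onto the blocks numbered $i,i+n,i+2n,\dots$, and let $\zeta_i$ be their total weight. Discard indices with $\zeta_i=0$, and put
$$t_i=\zeta_i^{1/(L-1)}/N,\qquad x_i=t_i^{-L/2}D^{L/2-1}P_i,\qquad T=\sum_it_i.$$
A feasible $\beta$ has $t_i^{L/2}\le\|P_i\beta\|_\star\le\|P_i\beta\|_p$ for each $i$, so $\|\beta\|_p^p\ge T$. The $x_i$ are orthogonal and $\|x_i\|_2^2=1/t_i$. Thus $\sum t_ix_i$ is feasible, with squared norm $T$.

For $n=1$, we get $NT=\zeta^{1/(L-1)}$. In general, $\zeta_i\ge z_i$ and $n\zeta_i\ge\sum_{j\ge i}z_j$, so $NT\ge\Phi_n/2$. If $n\le\zeta/d_{\max}^L$, then every $z_j\le2\zeta/n$. In that case $\zeta_i\ge\zeta/2n$ for $i\le n/4+1$, and $NT\ge\Lambda_n/8$.

*Examples that force high rank.* Let $E$ attain $k_n$, and put $m=\dim V_E$ and $T=\tau(E)=k_n/N$. Choose $v_1,\dots,v_m$ that sum to zero and span $V_E\cap E^\perp$. Set $x_i=E/T+Mv_i$. Then $E$ is feasible, with squared norm $T$.

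For feasible $\beta$, write its orthogonal projection onto $V_E$ as
$$\tfrac12E(\beta+\beta^*)E=yE+h,\qquad h\perp E.$$
Averaging the constraints gives $y\ge1$, and the individual constraints give $\langle v_i,h\rangle\ge-(y-1)/M$. The $v_i$ positively span $V_E\cap E^\perp$, so for a sufficiently large fixed $M$ this forces $\|h\|_\infty\le y-1$. Hence $yE+h\succeq E$. It follows that $\|\hat\beta v\|\ge\|v\|$ on the range of $\hat E$. So $\beta$ has at least $k_n$ singular values that are at least $1$, and $\|\beta\|_p^p\ge T$. ∎

**Proof of Proposition 5.3.** Take $x=x_0+(2/\Delta)D^{L/2-1}$. A constant predictor shows that $\mathrm{OPT}(x)\le1$. The two summands have nonnegative inner product, so $\|x\|_2\ge2\sqrt Z/\Delta=2\kappa$.

Let $\beta$ be feasible with $R_{\mathcal S}(\beta)\le1/\|x\|_2$. By (2), $\langle x_0,\beta\rangle\le1/2$. Therefore $\|\beta\|_\star\ge\langle D^{L/2-1},\beta\rangle\ge\Delta/4$. By (3), this applies to every max-margin predictor.

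For gradient flow we use margin monotonicity, as in Lyu and Li (2020). Let $f=\langle x,w_L\cdots w_1\rangle$, so that $\dot w_\ell=e^{-f}\nabla_\ell f$. Then $f>0$ at positive times, and $f/\prod_\ell\|w_\ell\|_2\to\|x\|_2$ as time tends to zero. Since $f=\langle\nabla_\ell f,w_\ell\rangle$,
$$\frac{d}{dt}\log\frac f{\prod_\ell\|w_\ell\|_2}=e^{-f}\sum_\ell\Big(\frac{\|\nabla_\ell f\|_2^2}{f}-\frac f{\|w_\ell\|_2^2}\Big)\ge0.$$
Thus $w_L\cdots w_1/f$ has cost at most $1/\|x\|_2$. ∎

**Proof of Remark 6.1.** Let $x$ be the identity of $\mathcal A$. Since $\langle x,\beta\rangle\le\|\beta\|_1\le N^{L/2-1}\|\beta\|_p$, we have $\mathrm{OPT}(x)\ge N^{1-L/2}$. Take unit kernels that are positive and constant on their supports. Their product $W$ is supported on $F$ and has entry sum $K^{(L-1)/2}$. Choosing $w_L=W^*/\|W\|_2^2$ gives
$$\mathrm{OPT}_{\mathcal S}(x)\le1/\|W\|_2\le|F|^{1/2}K^{-(L-1)/2}.$$
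Hence $\operatorname{ratio}(x)\ge\kappa\sqrt{N/|F|}$. ∎

### A.2 Low-Rank Predictors and Random Supports

**Lemma A.1.** *Let $X$ have at most $n$ examples, and let $\beta\in\mathcal A$.*

(a) *Some $\gamma\equiv\beta$ has $\|\gamma\|_\star\le\|\beta\|_\star$ and $\|\gamma\|_p\le(2n)^{L/2-1}\|\beta\|_\star$.*

(b) *Some $\gamma\equiv\beta$ has $\|\gamma\|_p\le\|\beta\|_p$ and rank at most $k_n$. Moreover, $k_n\le2nd_{\max}$.*

*Proof.* Write the polar decomposition $\beta=uh$, and let $E$ be the support projection of $h$. Use the objective $\tau(D^{L/2-1}h)$ for (a) and $\tau(h^p)$ for (b). Both are concave and nonnegative on positive semidefinite elements.

If $\dim V_E>n$, some nonzero $v\in V_E$ has $uv\equiv0$. The set $\{t:h+tv\succeq0\}$ is a closed interval other than $\mathbb R$. The objective is minimized at one of its endpoints, where the rank drops. Repeating this step, we reach $\dim V_E\le n$.

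Any such $E$ is a sum of at most $n$ orthogonal minimal projections, because these are linearly independent in $V_E$. So $\operatorname{rank}E\le2nd_{\max}$, and at most $2n$ terms in (1) are nonzero. Hölder's inequality completes (a). ∎

**Lemma A.2 (Sampling).** *Let $\nu$ be a norm on $\mathbb R^G$ with $\max_g|f(g)|\le\nu(f)$. Suppose that, for some $\alpha\in(0,1]$,*
$$\tfrac12\big(\nu(f+h)^2+\nu(f-h)^2\big)\ge\nu(f)^2+\alpha\nu(h)^2\quad\text{for all }f,h. \tag{4}$$
*If $N\ge C$, then with probability at least $1-1/N$, every $f$ satisfies*
$$\Big|\sum_Sf^2-\delta\|f\|_2^2\Big|\le\varepsilon\delta\|f\|_2^2+C\alpha^{-1}\nu(f)^2\log N, \tag{5}$$
$$\sum_Sf^2\le C\delta N^\eta\|f\|_2^2+C\alpha^{-1}\nu(f)^2. \tag{6}$$

*Proof.* Normalize $\nu(f)=1$. Put $\theta=\varepsilon/20$, $J=\lceil\log_2N\rceil$ and $t_j=2^{-j}$. Cover $[-1,1]$ by a fixed grid of closed intervals of length $\theta t_J/2$.

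*Approximation.* Start with $h=0$ and no constraints, and run stages $j=0,\dots,J$. In stage $j$, while some $g$ has $|h(g)-f(g)|>\theta t_j$, constrain the value at $g$ to a grid interval containing $f(g)$. Then replace $h$ by the unique function $h'$ of least $\nu$-norm satisfying all constraints so far.

Each step has $\nu(h'-h)\ge\theta t_j/2$. The midpoint of $h$ and $h'$ satisfies the old constraints, so (4) gives $\nu(h')^2-\nu(h)^2\ge\alpha\theta^2t_j^2/8$. The norm never exceeds $1$, because $f$ satisfies every constraint. Let $f_j$ be the function at the end of stage $j$, and let $M_j$ be the total number of steps taken by then. Summing a geometric series gives
$$\sum_jM_jt_j^2\le11/(\alpha\theta^2). \tag{7}$$

Let $B_j$ be the set of $g$ for which $j$ is the first index with $|f_j(g)|\ge t_j$. Put $H_j=f_j^2\mathbf 1_{B_j}$ and $H=\sum_jH_j$. Since $|f-f_j|\le\theta t_j$ everywhere,
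$$0\le H_j\le9t_j^2,\qquad(1-\theta)^2H\le f^2\le(1+\theta)^2H+4N^{-2}. \tag{8}$$

*Union bound.* A step is described by a point, an interval and a stage, giving at most $N^3$ possibilities. Thus, for given $j$ and $M_j=M$, there are at most $N^{3M}$ possible functions $H_j$. If $M=0$, then $H_j=0$.

For fixed $\phi:G\to[0,1]$ and real $y$, convexity gives
$$\mathbb E\exp\Big(y\sum_S\phi\Big)\le\exp\Big((e^y-1)\delta\sum_G\phi\Big).$$
Take $\phi=H_j/9t_j^2$. By Markov's inequality, except with probability $N^{-6M}$,
$$y\sum_SH_j\le(e^y-1)\delta\sum_GH_j+54t_j^2M\log N.$$
A union bound over $j$, $M\ge1$, the possible $H_j$, and $y\in\{\theta,-\theta,\eta\log N\}$ has total failure probability at most $1/N$. Summing over $j$ and using (7), we obtain for all $f$
$$y\sum_SH\le(e^y-1)\delta\sum_GH+C\alpha^{-1}\log N.$$
For $y=\pm\theta$ we have $|e^y-1-y|\le\theta^2$, and (8) yields (5). The choice $y=\eta\log N$ yields (6). ∎

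Ball et al. (1994) proved that Schatten $r$-norms with $1<r\le2$ satisfy (4) with $\alpha=r-1$. We apply this twice. Put
$$q=2(L-1),\qquad\omega=D^{L-2}/Z,\qquad\|a\|_\circ=\|\omega^{1/q}a\|_q.$$

**Lemma A.3.** *If $N\ge C$, then with probability at least $1-2/N$:*

(a) *Every $f$ of rank at most $s=\delta N/(C\log^2N)$ satisfies $\big|\sum_Sf^2-\delta\|f\|_2^2\big|\le\varepsilon\delta\|f\|_2^2$.*

(b) *Every unit vector $w$ supported on $S$ equals $a+b$, with $\|a\|_\circ\le C$ and $\|b\|_2\le B:=C(\delta N^\eta)^{1/2}$.*

*Proof.* For (a), take $\nu=\|\cdot\|_r$ with $r=1+1/\log N$. If $f$ has rank at most $s$, then
$$\nu(f)\le e\|f\|_1\le e\sqrt{s/N}\,\|f\|_2.$$
Every $f$ satisfies $|f(g)|\le\|f\|_1\le\nu(f)$. Apply (5) with $\varepsilon/2$ and $\alpha=1/\log N$.

For (b), take the dual norm of $\|\cdot\|_\circ$, namely $\nu(f)=\|\omega^{-1/q}f\|_{q/(q-1)}$. Since $\tau(\omega)=1$, each group element has $\|g\|_\circ=1$, so $|f(g)|\le\nu(f)$. By (6),
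$$\langle w,f\rangle\le C\nu(f)+B\|f\|_2\quad\text{for all }f.$$
The right side is the support function of the compact convex set $\{a+b:\|a\|_\circ\le C,\ \|b\|_2\le B\}$. This set therefore contains $w$. ∎

From now on, let $\kappa_\delta=\delta^{(L-1)/2}$.

**Lemma A.4.** *Under Lemma A.3(a), every $\beta$ of rank at most $s$ satisfies*
$$(1+\varepsilon)^{-\frac{L-1}2}\|\beta\|_p\le\kappa_\delta R_{\mathcal S}(\beta)\le(1-\varepsilon)^{-\frac{L-1}2}\|\beta\|_p.$$

*Proof.* Let $E$ be a projection of rank at most $s$. All elements of $E\mathcal A$ have rank at most $s$, and the map $w\mapsto Ew$ is the adjoint of the restriction $E\mathcal A\to\mathbb R^S$. Hence
$$\|Ew\|_2^2\le(1+\varepsilon)\delta\|w\|_2^2\qquad(w\in\mathbb R^S). \tag{9}$$
Also, every $v\in E\mathcal A$ equals $Ew$ for some $w\in\mathbb R^S$ with $(1-\varepsilon)\delta\|w\|_2^2\le\|v\|_2^2$.

Given $\beta=w_L\cdots w_1$, let $E_L$ be the range projection of $\beta$. Recursively set $v_\ell=E_\ell w_\ell$, and let $E_{\ell-1}$ be the range projection of $v_\ell^*$. All these projections have rank at most $s$, and $\beta=v_L\cdots v_1$. The lower bound follows from $\|\beta\|_p\le\prod_\ell\|v_\ell\|_2$ and (9).

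For the upper bound, write $\beta=u|\beta|$, and let $E$ be the support projection of $|\beta|$. Choose $w$ as above with $Ew=|\beta|^{1/L}$. Then $\beta=(u|\beta|^{1/L})w^{L-1}$, and $\||\beta|^{1/L}\|_2^L=\|\beta\|_p$. ∎

### A.3 Proof of Theorem 5.4

Let $\varepsilon_1$ be small in terms of $\varepsilon$ and $L$. Apply Lemma A.3 with an accuracy that makes Lemma A.4 hold with factors $(1+\varepsilon_1)^{\pm1}$. Put $s_0=nd_{\max}N^{3\eta}$. For large $N$, we have $k_n\le Ls_0\le s$. Lemma A.3(a), applied to a constant function, gives $|S|\le2\delta N$. Lemmas A.1(b) and A.4 give
$$\kappa_\delta\,\mathrm{OPT}_{\mathcal S}(X)\le(1+\varepsilon_1)\,\mathrm{OPT}(X). \tag{10}$$

*The head.* Let $\beta=w_L\cdots w_1$ be a network with all $\|w_\ell\|_2=1$. For $\ell<L$, write $w_\ell=a_\ell+b_\ell$ as in Lemma A.3(b). At most $s_0$ singular values of $b_\ell$ exceed $B\sqrt{N/s_0}$. Set them to zero to obtain $b_\ell'$, and put $y_\ell=a_\ell+b'_\ell$.

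By telescoping, $\beta-w_Ly_{L-1}\cdots y_1$ has rank at most $(L-1)s_0$. Let $E$ be its range projection. Since $E\beta=(Ew_L)w_{L-1}\cdots w_1$ has cost at most $1$, Lemma A.4 gives
$$\|E\beta\|_p\le(1+\varepsilon_1)\kappa_\delta. \tag{11}$$

*The tail.* We have $(1-E)\beta=(1-E)w_Ly_{L-1}\cdots y_1$ and $D^{L/2-1}=\sqrt Z\,(\omega^{1/q})^{L-1}$. As $\omega$ is central and $\frac12+\frac{L-1}q=1$, Hölder's inequality gives
$$\|(1-E)\beta\|_\star^2\le Z\max_\ell\|y_\ell\|_\circ^q.$$
The two parts of $y_\ell$ satisfy
$$Z\|a_\ell\|_\circ^q\le CZ=C\kappa_\delta^2\,n^{2-L}\big(\Lambda_n/\delta N\big)^{L-1},$$
$$Z\|b'_\ell\|_\circ^q=\tau(D^{L-2}|b'_\ell|^q)\le\Big(\frac{d_{\max}}N\cdot\frac{B^2N}{s_0}\Big)^{L-2}B^2\le C\kappa_\delta^2\,n^{2-L}N^{-\eta}.$$
The last step uses $(L-1)-3(L-2)\le-1$. With the constant in the theorem large enough, it follows that
$$\|(1-E)\beta\|_\star\le\varepsilon_1(2n)^{1-L/2}\kappa_\delta.$$

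*Replacing the tail.* Choose $\gamma\equiv(1-E)\beta$ by Lemma A.1(a), so that $\|\gamma\|_p\le\varepsilon_1\kappa_\delta$, and set $\beta'=E\beta+\gamma$. By homogeneity, every $\beta$ has some $\beta'\equiv\beta$ with
$$\|\beta'\|_p\le\big((1+\varepsilon_1)^p+\varepsilon_1^p\big)^{1/p}\kappa_\delta R_{\mathcal S}(\beta), \tag{12}$$
$$\|\beta-\beta'\|_\star\le2\varepsilon_1(2n)^{1-L/2}\kappa_\delta R_{\mathcal S}(\beta). \tag{13}$$
Conclusion 1 and the first bound in conclusion 2 follow from (10) and (12). For feasible $\beta$, Lemma A.1(a) gives $\mathrm{OPT}(X)\le(2n)^{L/2-1}\|\beta\|_\star$. Together with (10) and (13), this proves the remaining bound. ∎

### A.4 Arbitrary Sample Sizes

**Lemma A.5.** *Let $L\ge3$, and let $X$ have at most $n$ examples. Every $\beta$ has some $\gamma\equiv\beta$ with*
$$\|\gamma\|_p\le C\,\Gamma\|\beta\|_2,\qquad\Gamma=\Big(\frac{(\Phi_n+k_n)\log N}{N}\Big)^{(L-1)/2}.$$

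*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $X$. For $\|\beta\|_2=1$, it suffices to find $\gamma$ with $\|\gamma\|_p\le C\Gamma$ and $\|\Pi(\beta-\gamma)\|_2\le1/2$. We can then iterate on $\Pi(\beta-\gamma)$ and sum the $p$-th powers of the costs.

The part of $\beta$ outside the first $n$ blocks has $\|\cdot\|_\star$-norm at most $(N^{1-L}\sum_{j>n}z_j)^{1/2}$, by Cauchy–Schwarz. Lemma A.1(a) reproduces its outputs exactly at cost $C(\Phi_n/N)^{(L-1)/2}$.

In each of the first $n$ blocks, write the component of $\beta$ as $u\sum_i\sigma_ie_{ii}$. Here $u$ is unitary, the $e_{ij}$ are matrix units, and $\sigma_1\ge\sigma_2\ge\cdots\ge0$. Split the indices into dyadic bands $[2^k,2^{k+1})$. For a band $I$, let $m_I$ be its size, $\sigma_I$ its largest singular value, and $t_I=\tau(e_{ii})\le2d_\rho/N$. Monotonicity gives $\sum_It_Im_I\sigma_I^2\le2$, where the sum runs over all bands of these blocks.

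The elements $ue_{ij}/\sqrt{t_I}$ are orthonormal. Hence the numbers $n_I=t_I^{-1}\sum_{i,j\in I}\|\Pi(ue_{ij})\|_2^2$ satisfy $n_I\le m_I^2$ and $\sum_In_I\le n$.

Put $r_I=1+\lfloor16n_I/m_I\rfloor$. Independently for each band, let $\xi$ be the average of $r_I$ matrices $vv^{\mathsf T}$, with independent uniform sign vectors $v\in\{\pm1\}^I$. Replace the band by
$$\gamma_I=\sum_{i,j\in I}\sigma_i\xi_{ij}\,ue_{ij}.$$
We have $\xi_{ii}=1$. The entries $\xi_{ij}$ with $i<j$ are centered and uncorrelated, with variance $1/r_I$. The expected squared error after applying $\Pi$ is therefore at most $\sum_I2\sigma_I^2t_In_I/r_I\le1/4$. Fix an outcome with error at most $1/2$.

Each $\xi$ is positive semidefinite, with trace $m_I$ and rank at most $r_I$. Thus $\|\gamma_I\|_p^p\le t_I\sigma_I^pm_I^pr_I^{1-p}$. Hölder's inequality with exponents $L$ and $L/(L-1)$ gives
$$\Big\|\sum_I\gamma_I\Big\|_p\le\sqrt2\,\Big(\sum_It_I\,(m_Ir_I^{L-2})^{\frac1{L-1}}\Big)^{(L-1)/2}.$$
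Since $m_I\ge\sqrt{n_I}$ and $L\ge3$, we have $m_I(n_I/m_I)^{L-2}\le n_I^{(L-1)/2}$. The inner sum is therefore at most
$$C\sum_It_I\Big(m_I^{1/(L-1)}+\lfloor\sqrt{n_I}/2\rfloor\Big).$$

Divide the bands into $O(\log N)$ families, each with at most one band per block. Within a family, the first terms sum to at most $2\Phi_n/N$. The second terms sum to $\tau(E)$, where $E$ consists of $\lfloor\sqrt{n_I}/2\rfloor$ of the projections $e_{ii}$ from each band. Since $\dim E\mathcal AE\le4\sum_I\lfloor\sqrt{n_I}/2\rfloor^2\le n$, we have $\tau(E)\le k_n/N$. ∎

**Proof of Theorem 5.5.** Choose the accuracy as in Appendix A.3. Since $\Phi_n\ge d_{\max}$, the hypothesis ensures $s\ge4\max\{k_n,d_{\max}\}$. The bound on $|S|$ and (10) follow as before.

Put $\sigma=(2L\delta N/s)^{1/2}\le C\log N$. A unit kernel $w$ on $S$ has at most $s/L$ singular values above $\sigma$. Otherwise, we could add minimal projections under the corresponding spectral projection of $ww^*$ until their sum $E$ satisfies
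$$s/L<\operatorname{rank}E\le s/L+2d_{\max}\le s.$$
Then $\|Ew\|_2^2>2\delta$, contradicting (9).

For a network with unit layers, let $y_\ell$ be $w_\ell$ with these singular values set to zero, and define $E$ as in Appendix A.3. Then (11) holds, and $\|(1-E)\beta\|_2\le\sigma^{L-1}$. Lemma A.5 gives $\gamma\equiv(1-E)\beta$ with $\|\gamma\|_p\le C\Gamma\sigma^{L-1}\le\varepsilon_1\kappa_\delta$. This proves (12), and conclusion 1 follows. ∎

**Proof of Corollary 5.6.** The lower bounds follow from Theorem 5.2. For the upper bounds, full width suffices if $L=2$, if $N$ is bounded, or if the required $\delta$ exceeds $1$. Otherwise, we apply the constructions with accuracy $\varepsilon/3$.

Part 3 is Theorem 5.5. In part 2, we have $d_{\max}\le(\zeta/n)^{1/L}$ and $\zeta/n\ge N^\eta$, so
$$\frac{\Lambda_n}{nd_{\max}}=\frac{(\zeta/n)^{1/(L-1)}}{d_{\max}}\ge N^{\eta/(L(L-1))}.$$
Theorem 5.4 therefore applies with $\delta N=C\Lambda_n$ and with $\eta/(4L(L-1))$ in place of $\eta$. The same computation at $n=1$ gives $nd_{\max}N^{\eta/(L(L-1))}\le n\Lambda_1$ for every $n$. Since also $\Lambda_n\le n\Lambda_1$, part 1 follows. ∎
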